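# Sliced inverse regression with learned scores: when the curse of dimensionality can be avoided

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sliced inverse regression with score functions in a $k$-index model on $\mathbb R^d$, with $k$ fixed, when the score is learned first and without labels. Estimating a score suffers from the curse of dimensionality, and this two-step method has been expected to inherit it. We show that it need not. For smooth links, one pass of kernel score matching gives an error of order $\sqrt{J/n}$ on average over a uniformly random index space. The only condition on the design is that a weighted Fisher information $J$, typically of order $d$, is finite. If the covariates and their score are sub-Gaussian and the density is at most exponential in $d$, we obtain the order $\sqrt{d/n}$, up to logarithms, in two more cases: measurable links with a random index space, and smooth links with every index space (the latter in exponential time). As with the true score, errors on the subspace scale inversely with the $k$-th singular value of the moment matrix. When both the link and the index space are arbitrary, no estimator can replace the true score.

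## 1 Introduction

Regression on many covariates becomes tractable when the response depends on only a few linear combinations of them. We consider $x\in\mathbb R^d$ with an unknown density $p$, a response $y\in\mathbb R$, and models such as
$$y=g(w^\top x)+\varepsilon .$$
Let $\mathbb W$ be the set of $d\times k$ matrices with orthonormal columns, and $dw$ the uniform probability measure on it. We assume $d\ge k+3$ and:

**(A1)** The law of $y$ given $x$ depends only on $w^\top x$, for some $w\in\mathbb W$.

The goal is to estimate the span of $w$, called the effective dimension reduction (e.d.r.) space. Fix a map $T:\mathbb R\to\mathbb R^H$, $H\ge k$, with Euclidean norm $|T|\le1$. The main example is the vector of indicators of $H$ slices. We call $m(z)=\mathbb E(T(y)\mid w^\top x=z)$ the *link*.

**Slicing with score functions.** Sliced inverse regression [2] needs a linearity condition on the design. Babichev and Bach [1] remove it by replacing $x$ with the score $S=-\nabla\log p$. We need the score only in the weak sense:

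**(A2)** There is $S\in L^2(p;\mathbb R^d)$ such that $\mathbb E[S(x)u(x)]=\mathbb E[\nabla u(x)]$ for all compactly supported $C^1$ functions $u$.

The columns of the moment $A=\mathbb E[S(x)T(y)^\top]$ then lie in the e.d.r. space. Up to a weighting of the slices, their sliced average derivative estimator (SADE) returns the leading left singular vectors of an empirical version of $A$. When $S$ is known, $n$ observations determine $A$ within $(\mathbb E|S|^2/n)^{1/2}$, which is typically $\sqrt{d/n}$. This order cannot be improved even in the Gaussian linear model.

**Plugging in a learned score.** In practice $S$ must be learned, for example by score matching [3]. The authors of [1] state that learning it in a first step cannot avoid the curse of dimensionality, and this motivates their direct approach, which uses the labels and a nuclear norm.

Existing analyses point the same way. Classical average derivative estimators need a number of derivatives of $p$ that grows with $d$ [4, 5]. The recent sample-splitting bound of Tian [6] contains the $L^2$ error of the learned score. For sub-Gaussian laws with Lipschitz scores, the square of that error has minimax order $n^{-2/(d+4)}$, up to logarithms [7].

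**Asking less of the score.** SADE only integrates $S$ against functions of $k$ linear forms. We therefore ask: *how many unlabeled points are needed to learn a vector field that can stand in for the score, even if it is far from the score?* Most of our answers use the following assumption, with $L\ge1$:

**(A3)** We have $p\le L^d$, and for all unit vectors $b$, $\ \mathbb E e^{(b^\top x)^2/L^2}\le2$ and $\mathbb E e^{(b^\top S(x))^2/L^2}\le2$.

It holds, for example, for any sub-Gaussian vector plus independent standard Gaussian noise. Put
$$\epsilon_n=\big(d(\log n)^{1+k/2}/n\big)^{1/2},\qquad J=\mathbb E\big[(1+|x|^2/d)^k(1+|S(x)|^2)\big].$$
Under (A3), $J=O(d)$. With $n$ unlabeled and $n$ labeled points, we obtain the following errors on the e.d.r. space.

| | $w$ uniformly random | every $w$ |
|---|---|---|
| smooth link | $\sqrt{J/n}$, without (A3) (Theorem 1) | $\epsilon_n$, in exponential time (Theorem 3) |
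| measurable link | $\epsilon_n$ (Theorem 2) | impossible (Proposition 1) |

Each bound is to be divided by the $k$-th singular value of the moment. In the lower left entry this is the empirical moment; see Corollary 1. When we average over $w$, both $p$ and $m$ are held fixed.

**Other estimators of the e.d.r. space.** Structure-adaptive methods are $\sqrt n$-consistent for small $k$, starting from a local smoother in $\mathbb R^d$ [8]. The parametric rate in [9] assumes a known density. Hall and Li [10] also consider most directions, but the bias they control vanishes with $d$ rather than with $n$. For log-concave designs, [11] learns multi-index classifiers from polynomially many samples, with a degree that depends on the class. We know of no earlier bound of order $\sqrt{d/n}$ for a score-based method with an unknown non-parametric design.

**Balancing and forecasting.** The closest idea is that of minimax balancing weights [12]; see also [13] for scores. These weights are defined at the sample points and are analyzed by comparison with the true Riesz representer. We use the same comparison sequentially, which gives a function on all of $\mathbb R^d$ with a population guarantee.

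Accuracy against a class of test functions is known as multiaccuracy [14]. Our potential arguments come from defensive forecasting and online learning [15, 16], and the averaging of constant-step iterates follows [17]. The smoothing effect of random projections is classical [18].

Throughout, $C$ denotes a constant depending only on $k$ and $L$, and $C_k$ one depending only on $k$. Neither depends on $d$ or $H$. We write $\|\phi\|_p^2=\mathbb E_x|\phi(x)|^2$, where $\mathbb E_x$ integrates over a fresh $x\sim p$.

## 2 Estimation with an approximate score

Let $\hat S$ be learned from $N\ge d$ unlabeled points $x_1,\dots,x_N$. Given an independent labeled sample $(x_i',y_i)_{i\le n}$, the second step is:

- Compute $\hat A=\frac1n\sum_{i=1}^n\hat S(x'_i)T(y_i)^\top$.
- Return the matrix $\hat w\in\mathbb W$ of its $k$ leading left singular vectors.

We measure the error by $\ell=\|(I-ww^\top)\hat w\|_F$, so that $\ell^2/k$ is the square trace error of [1]. The effect of the learned score is captured by
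$$\Delta(w,m)=\mathbb E_x\big[(S-\hat S)(x)\,m(w^\top x)^\top\big].$$
Let $\sigma_k$ denote the $k$-th largest singular value. All proofs are in the Appendix.

**Lemma 1** (approximate SADE moment). *Assume (A1) and (A2). Given $\hat S\in L^2(p)$, the matrix $\hat A$ has mean $A-\Delta(w,m)$ and total variance at most $\|\hat S\|_p^2/n$. Moreover $(I-ww^\top)A=0$, and*
$$\sigma_k(A)\,\ell\le2\|\hat A-A\|_F,\qquad \sigma_k(\hat A)\,\ell\le\|(I-ww^\top)\hat A\|_F .$$

It thus suffices to make $\Delta$ small while keeping $\|\hat S\|_p$ under control. We first give two limits to this program.

Let $k=1$, let $\gamma$ be the standard Gaussian density, and take $y\in\{-1,1\}$ and $T(y)=y$. For $B\ge1$, $0<a\le1$ and $0<c\le1/(2B)$, consider
$$p(x)=\gamma(x)\big(1+c\sin(Bw^\top x)\big),\qquad \mathbb E(y\mid x)=a\cos(Bw^\top x).\tag{1}$$
These models satisfy (A1)–(A3) with an absolute constant $L$. Note that the design here depends on $w$.

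**Proposition 1** (the score may be indispensable). *Take $a=1$ and $c=1/(2B)$ in (1). With the true score, $\mathbb E\ell^2\le Cd/n$ for all $w$ and $B$. For all $n,N$ and every estimator $\hat w$ that is a function of the labeled and unlabeled samples alone,*
$$\lim_{B\to\infty}\int\mathbb E\ell^2\,dw=1-1/d .$$

This limit is the error of a random guess. The next result shows in which sense the curse described in [1] is real. It adapts the argument behind Barron's lower bound for linear approximation [19].

**Proposition 2** (fixed dictionaries). *Let $j\ge2$ be an integer, and take $B=4\sqrt d$, $a=B^{-j}$ and $c=B^{-j}/2$ in (1), so that $m$ and $p/\gamma-1$ have $j$ derivatives bounded by one. Then $|A|\ge(16d)^{-j}/5$. For every linear space $\mathcal D\subset L^2(\gamma;\mathbb R^d)$ of dimension at most $2^d$, there is $w$ such that*
$$|\mathbb E[\phi(x)y]|\le6\sqrt d\,2^{-d/2}\|\phi\|_p\quad\text{for all }\phi\in\mathcal D .$$

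This bound holds however the coefficients are fitted, so it covers the direct approach too. It constrains the size of the dictionary for the worst $w$, but not the sample size.

## 3 Learning score functions

Our algorithms keep a running total of the violations of Stein's identity. At each step they choose, for every possible next point $x$, the value $v$ that would keep a potential smallest. The unknown $S(x)$ is one of the candidates, so the learner does at least as well as the true score would. This requires no regularity of $S$.

Let $\mathcal B$ be a separable Banach space on which $\Phi=\frac12\|\cdot\|^2$ is differentiable and satisfies
$$\Phi(z+z')\le\Phi(z)+\langle\Phi'(z),z'\rangle+\tfrac\kappa2\|z'\|^2.\tag{2}$$
Let $\Psi_1,\dots,\Psi_d:\mathbb R^d\to\mathcal B$ be $C^1$ features, and put
$$\Psi(x)v=\sum_jv_j\Psi_j(x),\qquad \zeta(x,v)=\sum_j\partial_j\Psi_j(x)-\Psi(x)v .$$
Suppose that, for a measurable function $\rho\ge1$ and a constant $\beta\ge1$,
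$$\|\zeta(x,v)\|^2\le\rho(x)^2(|v|^2+\beta)\quad\text{for almost all }x\text{ and all }v.\tag{3}$$
Starting from $Z_0=0$, the algorithm is:

- For $t=1,\dots,N$, let $u_t(x)=\Psi(x)^*\Phi'(Z_{t-1})$ and $\phi_t(x)=u_t(x)/(2\kappa\rho(x)^2)$.
- Set $v_t=\phi_t(x_t)$ and $Z_t=Z_{t-1}+\zeta(x_t,v_t)$.
- Return $\hat S=\frac1N\sum_{t=1}^N\phi_t$.

In a Hilbert space, this is averaged stochastic gradient descent on the score matching loss weighted by $\rho^2$.

**Lemma 2** (learning Stein identities). *Assume (A2), (2), (3) and $\Gamma=\mathbb E[\rho^2(|S|^2+\beta)]<\infty$. Let $R=\mathbb E_x[\Psi(x)(S-\hat S)(x)]$. Then*
$$\mathbb E\|\hat S\|_p^2\le2\Gamma,\qquad\mathbb E\|R\|^2\le10\,\kappa\,\Gamma/N .$$

### 3.1 Smooth links and a random subspace

Let $s=\lfloor k/2\rfloor+2$. Let $\mathcal M_s$ be the set of $C^s$ maps $m:\mathbb R^k\to\mathbb R^H$ whose partial derivatives of orders $0,\dots,s$ have Euclidean norm at most one. Put $K_0(z)=(1+|z|)e^{-|z|}$, $\omega(z)=(1+|z|^2)^{k/2}$ and
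$$K(x,x')=\int\omega(w^\top x)\,\omega(w^\top x')\,K_0\big(w^\top(x-x')\big)\,dw .$$
With the features of this kernel, the algorithm becomes
$$\phi_t(x)=\frac1{4K(x,x)}\sum_{i<t}\big[\nabla_1K(x_i,x)-K(x_i,x)\phi_i(x_i)\big],\tag{4}$$
where $\nabla_1$ acts on the first argument. There is no tuning parameter. Training takes $O(N^2d)$ arithmetic operations and $O(N^2)$ evaluations of $K$ and $\nabla_1K$. By rotation invariance, these are integrals in dimension at most $2k$.

**Theorem 1.** *Assume (A2) and $J<\infty$. The average $\hat S$ of the iterates (4) satisfies $\mathbb E\|\hat S\|_p^2\le C_kJ$ and*
$$\mathbb E\int\sup_{m\in\mathcal M_s}\|\Delta(w,m)\|_F^2\,dw\le C_k\frac JN .$$

The theorem also holds for the second-order score $S_2$, defined by $\mathbb E[S_2u]=\mathbb E[\nabla^2u]$ for $u\in C_c^2$, which [1] uses for sliced principal Hessian directions. One replaces $|S|$ by $\|S_2\|_F$ in $J$, $\nabla_1$ by $\nabla_1^2$, $s$ by $s+1$, and $K_0$ by $(1+|z|+|z|^2/3)e^{-|z|}$.

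### 3.2 Measurable links and a random subspace

Let $\mathcal M_0$ be the set of all Borel maps $m:\mathbb R^k\to\mathbb R^H$ with $|m|\le1$. It contains every link, including those of noiseless classification problems.

We now regard the residual as an operator from links to functions of $w$. We control its operator norm by applying Lemma 2 in a Schatten class. Only finitely many links need to be tested, because a random projection damps high frequencies.

**Theorem 2.** *Assume (A2) and (A3). The instance of the algorithm given in Appendix A.5, which uses only $k$, $L$ and the unlabeled sample, satisfies $\mathbb E\|\hat S\|_p^2\le Cd$ and*
$$\mathbb E\sup_{m\in\mathcal M_0}\int\|(I-ww^\top)\Delta(w,m)\|_F^2\,dw\le C\epsilon_N^2,$$
$$\mathbb E\sup_{m\in\mathcal M_0}\int\|\Delta(w,m)\|_F^2\,dw\le C\epsilon_N^2\,N^{2/(d-k)} .$$
*For fixed $k$ and $L$, it uses polynomially many arithmetic operations, powers of matrices of polynomial size, and integrals in dimension at most $4k$.*

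The first bound controls the error on the subspace. The second is needed only to preserve the signal, and its extra factor is bounded when $d-k\ge\log N$.

### 3.3 Smooth links and every subspace

To cover every $w$, we use an exponential potential over a net of $\mathbb W$. It also penalizes the covariance of the learned field, which keeps the dependence on $d$ at the known-score order, up to logarithms.

**Theorem 3.** *Assume (A2), (A3) and $N\ge C_0\,d\log^2N$, where $C_0$ depends only on $k$ and $L$. The algorithm given in Appendix A.6, which uses only $k$, $L$ and the unlabeled sample, satisfies $\mathbb E\|\hat S\|_p^2\le Cd$ and*
$$\mathbb E\sup_{w\in\mathbb W}\,\sup_{m\in\mathcal M_s}\|\Delta(w,m)\|_F\le C\epsilon_N .$$

Each step is a convex problem in $\mathbb R^d$, but its objective has exponentially many terms, as Proposition 2 suggests.

## 4 Estimation of the e.d.r. space from finite samples

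Inserting the three theorems into Lemma 1 gives the guarantees for the two-step method. In each case, a single learned field serves all regression problems with the same design.

**Corollary 1.** *Assume (A1), and let $N=n$ and $\lambda\ge1$.*

*(a) In the setting of Theorem 1, if $m/\lambda\in\mathcal M_s$, then $\int\sigma_k(A)^2\,\mathbb E\ell^2\,dw\le C_k\lambda^2J/n$.*

*(b) In the setting of Theorem 2, for every link,*
$$\int\mathbb E\big[\sigma_k(\hat A)^2\ell^2\big]dw\le C\epsilon_n^2,\qquad\int\mathbb E\big(\sigma_k(\hat A)-\sigma_k(A)\big)^2dw\le C\epsilon_n^2\,n^{2/(d-k)} .$$

*(c) In the setting of Theorem 3, if $m/\lambda\in\mathcal M_s$, then $\sigma_k(A)\,\mathbb E\ell\le C\lambda\epsilon_n$ for every $w$.*

The last bound in (b) also uses $|\sigma_k(\hat A)-\sigma_k(A)|\le\|\hat A-A\|_F$. As with the true score, directions that are absent from $A$ are not recovered.

## 5 Conclusion

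Under (A3), learning the score before seeing the labels costs at most logarithmic factors in the rate, provided that the link is smooth or the e.d.r. space is random. Without either property, the true score carries information that no fixed sample size can supply.

Two questions remain. We do not know whether the logarithms in Theorems 2 and 3 are necessary. It would also be useful to identify designs for which the guarantee for every subspace can be reached in polynomial time, using dictionaries adapted to the data.

## A Proofs

We write $D=S-\hat S$, and $\mathbb E_{t-1}$ for expectation given $x_1,\dots,x_{t-1}$. Three facts are used repeatedly.

**(P1)** If $u$ is a $C^1$ vector field with $|u|\in L^2(p)$ and $\operatorname{div}u\in L^1(p)$, then $\mathbb E[\operatorname{div}u-u^\top S]=0$. To see this, apply (A2) to the coordinates of $\chi(x/r)u(x)$, for a smooth cutoff $\chi$, and let $r\to\infty$.

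**(P2)** The reproducing kernel Hilbert space $\mathcal H$ of the Matérn kernel $K_0$ is the Sobolev space of order $(k+3)/2\le s$ on $\mathbb R^k$, with an equivalent norm. The function $K_0$ is $C^2$, with $K_0(0)=1$, $\nabla K_0(0)=0$ and $\nabla^2K_0(0)=-I$. Hence the feature map $\varphi(z)=K_0(\cdot-z)$ is $C^1$, and $\varphi(z),\partial_1\varphi(z),\dots,\partial_k\varphi(z)$ are orthonormal. In particular, $\varphi$ is $1$-Lipschitz.

**(P3)** Under (A3), $b^\top x$ and $b^\top S$ have second moments at most $L^2$ for unit $b$. By convexity, $e^{|x|^2/(dL^2)}$ and $e^{|S|^2/(dL^2)}$ have means at most $2$. If $r=L\sqrt{\log(2kN)}$ and $Q=[-r,r]^k$, then $\mathbb P(w^\top x\notin Q)\le1/N$ for every $w$.

### A.1 Proof of Lemma 1

The mean and variance follow from independence and $|T|\le1$. For smooth compactly supported $m$, (P1) shows that the $h$-th column of $A$ is $w\,\mathbb E\nabla m_h(w^\top x)$. Such functions are dense in $L^2$ of the law of $w^\top x$, so $(I-ww^\top)A=0$ for every link.

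Let $\hat P=\hat w\hat w^\top$, and note that $\ell=\|(I-\hat P)w\|_F$. Since $AA^\top\succeq\sigma_k(A)^2ww^\top$,
$$\sigma_k(A)\ell\le\|(I-\hat P)A\|_F\le\|\hat A-\hat P\hat A\|_F+\|\hat A-A\|_F\le2\|\hat A-A\|_F .$$
The last step holds because $\hat P\hat A$ is a best approximation of $\hat A$ of rank at most $k$. The other inequality follows from $\hat A\hat A^\top\succeq\sigma_k(\hat A)^2\hat P$. ∎

### A.2 Proofs of Propositions 1 and 2

In model (1), $\gamma/2\le p\le3\gamma/2$ and $|S(x)-x|\le cB/(1-c)\le1$. This gives (A3). By (P1),
$$A=-aB\,w\,\mathbb E\sin(Bw^\top x)=-\tfrac12aBc\,(1-e^{-2B^2})\,w,\qquad\text{so}\quad|A|\ge\tfrac25aBc.\tag{5}$$

*Proposition 1.* Here $|A|\ge1/5$, and Lemma 1 with $\hat S=S$ gives the first claim.

Let $\mathbb P_0$ be the law under which all covariates are independent standard Gaussians and the labels are independent uniform signs. As $B\to\infty$, the density of the data with respect to $\mathbb P_0$ is, uniformly,
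$$\prod_{i\le n}\big(1+y_i\cos(Bw^\top x_i')\big)+o(1).$$
For fixed labels, the product is $1$ plus a finite combination of complex exponentials in $(x'_1,\dots,x'_n)$, with frequencies of norm at least $B$. By the Riemann–Lebesgue lemma, $\mathbb E(w^\top\hat w)^2\to\mathbb E_0(w^\top\hat w)^2$ for each $w$. Since $\mathbb P_0$ does not depend on $w$, this limit has average $1/d$ over $w$. We conclude by dominated convergence, as $\ell^2=1-(w^\top\hat w)^2$. ∎

*Proposition 2.* The bound on $|A|$ follows from (5). The functions $e_{w,B}(x)=e^{iBw^\top x}$ have Gram kernel $e^{-B^2|w-w'|^2/2}$ in $L^2(\gamma)$. By the Schur test,
$$\int|\langle f,e_{w,B}\rangle_\gamma|^2dw\le\Lambda_B\|f\|_\gamma^2,\qquad\Lambda_B=\int e^{-B^2|w-w'|^2/2}dw' .$$
The cap $\{|w-w'|\le t\}$ has measure at most $t^{d-1}$, because its convex hull lies in a ball of radius $t$. Therefore
$$\Lambda_{2B}\le\Lambda_B\le\int_0^\infty t^{d-1}B^2t\,e^{-B^2t^2/2}dt\le(\sqrt d/B)^{d-1}=4^{1-d}.$$

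Let $\Pi$ be the projection in $L^2(\gamma)$ onto the span of all coordinates of elements of $\mathcal D$. Its rank is at most $d2^d$. Summing over an orthonormal basis of its range and averaging over $w$, we find $w$ such that
$$\|\Pi e_{w,B}\|_\gamma^2+\|\Pi e_{w,2B}\|_\gamma^2\le8d\,2^{-d}.$$
Finally,
$$\mathbb E[\phi y]=a\int\phi\,\big(\cos(Bw^\top x)+\tfrac c2\sin(2Bw^\top x)\big)\gamma\,dx .$$
Its norm is at most $\|\phi\|_\gamma(16d\,2^{-d})^{1/2}$, and $\|\phi\|_\gamma\le\sqrt2\|\phi\|_p$. ∎

### A.3 Proof of Lemma 2

Letting $|v|\to\infty$ and taking $v=0$ in (3) give, respectively, $\|\Psi(x)v\|\le\rho|v|$ and $\|\sum_j\partial_j\Psi_j\|\le\rho\sqrt\beta$. Since $\|\Phi'(z)\|=\|z\|$, the field $u_t$ satisfies the hypotheses of (P1). Also $\rho|\phi_t|\le\|Z_{t-1}\|/(2\kappa)$, so by induction every $Z_t$ is square integrable.

The vector $\phi_t(x)$ minimizes $v\mapsto\kappa\rho(x)^2|v|^2-u_t(x)^\top v$. We use (2) and (3), and then compare with $v=S(x_t)$. With all functions evaluated at $x_t$,
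$$\begin{aligned}\Phi(Z_t)-\Phi(Z_{t-1})+\tfrac\kappa2\rho^2|v_t|^2&\le\operatorname{div}u_t-u_t^\top v_t+\kappa\rho^2|v_t|^2+\tfrac\kappa2\beta\rho^2\\&\le(\operatorname{div}u_t-u_t^\top S)+\kappa\rho^2|S|^2+\tfrac\kappa2\beta\rho^2 .\end{aligned}$$
The term in parentheses has conditional mean zero by (P1). Put $\bar a=\frac1N\sum_t\mathbb E[\rho(x_t)^2(|v_t|^2+\beta)]$. Summing over $t$ gives
$$\mathbb E\|Z_N\|^2+\kappa N\bar a\le2\kappa N\Gamma.\tag{6}$$
By convexity and $\rho\ge1$, we obtain $\mathbb E\|\hat S\|_p^2\le\bar a\le2\Gamma$.

Let $\zeta_t=\zeta(x_t,v_t)$. Applying (P1) to each continuous linear functional gives $\mathbb E_{t-1}\zeta_t=\mathbb E_x[\Psi(S-\phi_t)]$. Hence $NR=Z_N-M_N$, where $M_N=\sum_t(\zeta_t-\mathbb E_{t-1}\zeta_t)$. Applying (2) along this martingale,
$$\mathbb E\|M_N\|^2\le\kappa\sum_t\mathbb E\|\zeta_t-\mathbb E_{t-1}\zeta_t\|^2\le4\kappa N\bar a .$$
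By (6), $N^2\mathbb E\|R\|^2\le5\,\mathbb E\|Z_N\|^2+\frac54\mathbb E\|M_N\|^2\le10\kappa N\Gamma$. ∎

### A.4 Proof of Theorem 1

Take $\mathcal B=L^2(\mathbb W;\mathbb R^d\otimes\mathcal H)$, for which $\kappa=1$, and
$$[\Psi(x)v](w)=v\otimes(\omega\varphi)(w^\top x).$$
By (P2) and $|\nabla\omega|\le k\omega/2$, with $\omega$ evaluated at $w^\top x$,
$$\|\zeta(x,v)(w)\|^2=|w\nabla\omega-\omega v|^2+k\omega^2\le2\omega^2(|v|^2+k^2).$$
So (3) holds with $\rho(x)^2=2K(x,x)$ and $\beta=k^2$, and the algorithm is (4).

Under $dw$, the ratio $|w^\top x|^2/|x|^2$ has the $\mathrm{Beta}(k/2,(d-k)/2)$ law, whose $j$-th moment is at most $(3k/d)^j$ for $j\le k$. Thus $K(x,x)\le(1+3k|x|^2/d)^k$, and $\Gamma\le C_kJ$.

For $m\in\mathcal M_s$, let $f_h=m_h/\omega$. The derivatives of $1/\omega$ up to order $s$ are bounded by $C_k/\omega$, which is square integrable on $\mathbb R^k$. Hence $\sum_h\|f_h\|_{\mathcal H}^2\le C_k$. Since $m_h(z)=\langle f_h,\omega(z)\varphi(z)\rangle$, the $h$-th column of $\Delta(w,m)$ is $R(w)f_h$. Therefore $\|\Delta(w,m)\|_F^2\le C_k\|R(w)\|^2$, and Lemma 2 concludes.

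For the second-order score, let $v\in\mathbb R^{d\times d}$ and
$$\zeta(x,v)(w)=\nabla_x^2[(\omega\varphi)(w^\top x)]-v\otimes(\omega\varphi)(w^\top x).$$
The new kernel has Sobolev order $(k+5)/2\le s+1$. Its feature map is $C^2$, with unit norm and with first and second derivatives bounded by $C_k$. So (3) holds with the same $\rho$ and with $\beta=C_k$. The matrix field $u_t$ and its first two derivatives are bounded by multiples of $\rho$. The cutoff argument of (P1) thus gives $\mathbb E_x[\sum_{j,l}\partial_j\partial_l(u_t)_{jl}-\langle u_t,S_2\rangle]=0$. The rest of A.3 and of this proof is unchanged. ∎

### A.5 Proof of Theorem 2

**Construction.** Set
$$B_0=\pi L\sqrt d,\qquad B=B_0(NB_0^k)^{1/(d-k)},\qquad\alpha=B_0/B,\qquad q=2+k\log B .$$
Then $1\le\alpha^{-1}\le CN^{1/(d-k)}$ and $q\le C\log N$.

For $f\in L^2(\mathbb R^k)$, let $f_B=G*f$ be obtained by restricting the Fourier transform of $f$ to the ball of radius $B$. We have
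$$\|G\|_2\le B^{k/2},\qquad\|\nabla G\|_2\le B^{1+k/2},\qquad\|\nabla f_B\|_2\le B\|f\|_2 .$$
Divide the cube $Q$ of (P3) into the fewest equal cubes of side at most $\mu=N^{-1/2}B^{-1-k/2}$. Let $\mathcal F\subset L^2(\mathbb R^k)$ be the span of their indicators. Its dimension is polynomial in $N$.

Let $\mathcal B$ be the space of linear maps from $\mathcal F$ to $L^2(\mathbb W;\mathbb R^d)$, with the Schatten $q$-norm. For $q\ge2$, [20] gives
$$\|X+Y\|_q^2+\|X-Y\|_q^2\le2\|X\|_q^2+2(q-1)\|Y\|_q^2 .$$
Thus $t\mapsto\Phi(X+tY)-\frac{q-1}2t^2\|Y\|_q^2$ is concave, and (2) holds with $\kappa=q-1$. With $\Omega_w=(I-ww^\top)+\alpha ww^\top$, define
$$\big([\Psi(x)v]f\big)(w)=\Omega_wv\,f_B(w^\top x).$$
The corresponding residual is
$$\big(\zeta(x,v)f\big)(w)=\alpha\,w\nabla f_B(w^\top x)-\Omega_wv\,f_B(w^\top x).$$

Here $\Phi'(Z)=\|Z\|_q^{2-q}Z(Z^*Z)^{q/2-1}$ for $Z\ne0$, and $\Phi'(0)=0$. The algorithm therefore needs only the matrices $Z^*Z$ and $Z^*\Psi_j(x)$, of size $\dim\mathcal F$. Their entries are sums of integrals that involve $w$ through the projections of at most four vectors. This proves the statement on cost.

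**Low frequencies.** For $x\ne0$, the density of $w^\top x$ under $dw$ is
$$c_{d,k}|x|^{-k}\big(1-|z|^2/|x|^2\big)_+^{(d-k-2)/2},\qquad c_{d,k}\le(d/2\pi)^{k/2}.$$
It is at most $\theta(x)=(1+d/|x|^2)^{k/2}$. Hence $\|\zeta(x,v)\|_{\rm op}\le\theta(x)^{1/2}(|v|+B_0)$. By Bessel's inequality, $\|\zeta(x,v)\|_{\rm HS}\le B^{k/2}(|v|+B_0)$. Therefore
$$\|\zeta\|_q\le\|\zeta\|_{\rm op}^{1-2/q}\|\zeta\|_{\rm HS}^{2/q}\le e\,\theta(x)^{1/2}(|v|+B_0).$$
So (3) holds with $\rho^2=2e^2\theta$ and $\beta=B_0^2$.

Since $p\le L^d$, we have $\mathbb P(|x|\le t\sqrt d)\le\min(1,5Lt)^d$. As $d\ge k+2$, this gives $\mathbb E\theta^{(k+1)/k}\le C$. Hölder's inequality and (P3) then give $\Gamma\le Cd$. By Lemma 2,
$$\mathbb E\|\hat S\|_p^2+\mathbb E\|D\|_p^2\le Cd,\qquad\mathbb E\|R\|_{\rm op}^2\le Cd\log N/N.\tag{7}$$

**High frequencies.** Let $\Xi(\xi)=\mathbb E_x[D(x)e^{i\xi^\top x}]$. By Plancherel's theorem, $\int|\Xi|^2\le(2\pi L)^d\|D\|_p^2$. The unit sphere of $\mathbb R^d$ has area $|\mathbb S^{d-1}|\ge(2/\sqrt d)^d$. Polar coordinates give
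$$\begin{aligned}\int\!\!\int_{|u|>B}|\Xi(wu)|^2du\,dw&=\frac{|\mathbb S^{k-1}|}{|\mathbb S^{d-1}|}\int_{|\xi|>B}|\Xi(\xi)|^2|\xi|^{k-d}d\xi\\&\le C_kB^{k-d}B_0^d\|D\|_p^2=\frac{C_k\|D\|_p^2}N .\end{aligned}$$
Since $\Xi$ is bounded, the image of the measure $Dp\,dx$ under $x\mapsto w^\top x$ has an $L^2$ density for almost every $w$. Plancherel's theorem in $\mathbb R^k$ and the Cauchy–Schwarz inequality yield, for every $f\in L^2(\mathbb R^k)$,
$$\int\big|\mathbb E_x[D\,(f-f_B)(w^\top x)]\big|^2dw\le C_k\|f\|_2^2\,\|D\|_p^2/N.\tag{8}$$

**Combining the terms.** Let $m\in\mathcal M_0$. Fix a coordinate $h$, put $f=m_h1_Q$, and let $\bar f$ be its projection onto $\mathcal F$. Then
$$m_h=\bar f_B+(f-\bar f)_B+(f-f_B)+m_h1_{Q^c}.$$
We bound the contribution of each term to $\Delta$.

- The first contributes $\Omega_w^{-1}(R\bar f)(w)$. Its norm in $L^2(dw)$ is at most $\alpha^{-1}\|R\|_{\rm op}\|f\|_2$. After multiplication by $I-ww^\top$, the factor $\alpha^{-1}$ disappears.
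- For the second, the Poincaré inequality on each small cube gives $\|(f-\bar f)_B\|_\infty\le\mu\|\nabla G\|_2\|f\|_2\le\|f\|_2/\sqrt N$. It contributes at most $\|f\|_2\|D\|_p/\sqrt N$.
- The third is bounded by (8).
- By (P3), the fourth contributes at most $\|D\|_p/\sqrt N$ in Frobenius norm, for all coordinates together.

Finally, $\sum_h\|m_h1_Q\|_2^2\le(2r)^k\le C(\log N)^{k/2}$. These bounds are uniform in $m$, and (7) concludes. ∎

### A.6 Proof of Theorem 3

**Construction.** Put $\eta^2=d\log N/N$ and $\tau^2=dL^2\log(2N)$. Note that $\eta^2\le1/C_0$. Let $\mathcal N$ be the product of an $N^{-1/2}$-net of $\mathbb W$ in Frobenius norm and a $\frac14$-net of the unit sphere. By the volume bound, we may take $\log|\mathcal N|\le C\eta^2N$.

For $a=(w,b)\in\mathcal N$, let
$$\zeta_a(x,v)=b^\top\nabla_x[\varphi(w^\top x)]-(b^\top v)\,\varphi(w^\top x)\in\mathcal H .$$
By (P2), $\|\zeta_a(x,v)\|^2\le1+(b^\top v)^2$. The function $F(z)=(1+\|z\|^2)^{1/2}$ on $\mathcal H$ satisfies
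$$\|\nabla F\|\le1,\qquad F(z+z')\le F(z)+\langle\nabla F(z),z'\rangle+\tfrac12\|z'\|^2.\tag{9}$$
Define
$$Z_{t,a}=\sum_{i\le t}\zeta_a(x_i,v_i),\qquad W_t=\sum_{a\in\mathcal N}\exp\Big\{F(\eta Z_{t,a})+\eta^2\sum_{i\le t}(b^\top v_i)^2\Big\}.$$
Let $\phi_t(x)$ be the vector $v$ with $|v|\le\tau$ that minimizes $W_t$ when $(x_t,v_t)$ is replaced by $(x,v)$. The objective is strictly convex, so the minimizer is unique and continuous in all the data. Set $v_t=\phi_t(x_t)$ and $\hat S=\frac1N\sum_t\phi_t$.

**Bounding the potential.** We compare $v_t$ with $\bar S(x_t)$, where $\bar S=S1_{|S|\le\tau}$. By (P3), $\mathbb P(|S|>\tau)\le1/N$. Thus (P1) and the Cauchy–Schwarz inequality give
$$\|\mathbb E\zeta_a(x,\bar S(x))\|\le L/\sqrt N\le L\eta .$$
Let $Y=1+(b^\top S(x_t))^2$. By (9), the choice $\bar S(x_t)$ increases the exponent of index $a$ by at most
$$X=\eta\big\langle\nabla F(\eta Z_{t-1,a}),\zeta_a(x_t,\bar S(x_t))\big\rangle+\tfrac32\eta^2Y .$$
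We have $\mathbb E_{t-1}X\le C\eta^2$ and $|X|\le\frac52\eta Y$. Choose $C_0$ so that $5\eta\le L^{-2}$. Then (A3) gives
$$\mathbb E_{t-1}e^X\le1+\mathbb E_{t-1}X+\mathbb E_{t-1}[X^2e^{|X|}]\le1+C\eta^2 .$$
By minimality, $\mathbb E_{t-1}W_t\le(1+C\eta^2)W_{t-1}$. Since $W_0=e|\mathcal N|$, Jensen's inequality gives $\mathbb E\log W_N\le C\eta^2N$.

Let $U=\sum_tv_tv_t^\top$. Both terms in each exponent are non-negative, and $\|U\|_{\rm op}$ is at most twice the maximum of $b^\top Ub$ over the net. Hence
$$\mathbb E\max_a\|Z_{N,a}\|\le C\eta N,\qquad\mathbb E\|U\|_{\rm op}\le CN.\tag{10}$$
In particular, $\mathbb E\|\hat S\|_p^2\le\mathbb E\operatorname{tr}U/N\le Cd$.

**Bounding the population covariance.** Let $V=\sum_t\mathbb E_{t-1}v_tv_t^\top$ and $P_t=v_tv_t^\top/\tau^2$. Since $0\preceq P_t\preceq I$, we have $e^{-P_t}\preceq I-P_t/2$, and so $\log\mathbb E_{t-1}e^{-P_t}\preceq-\frac12\mathbb E_{t-1}P_t$.

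For a fixed symmetric matrix $X_0$ and a bounded random symmetric matrix $X_1$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{X_0+X_1}\le\operatorname{tr}e^{X_0+\log\mathbb Ee^{X_1}}$ [21]. Applying it conditionally at each step,
$$\mathbb E\operatorname{tr}\exp\{(V/2-U)/\tau^2\}\le d .$$
By Jensen's inequality and $N\ge C_0d\log^2N$,
$$\mathbb E\|V\|_{\rm op}\le2\,\mathbb E\|U\|_{\rm op}+2\tau^2\log d\le CN.\tag{11}$$

**Bounding the martingale.** Fix $a$, and set
$$\delta_t=\zeta_a(x_t,v_t)-\mathbb E_{t-1}\zeta_a(x_t,v_t),\qquad M_{t,a}=\sum_{i\le t}\delta_i,\qquad\xi_t=\eta\langle\nabla F(\eta M_{t-1,a}),\delta_t\rangle .$$
Then $\mathbb E_{t-1}\xi_t=0$ and $|\xi_t|\le\eta\|\delta_t\|$. As in [22], the inequality $e^{u-u^2/2}\le1+u+u^2/2$, valid for all real $u$, shows that
$$\mathcal E_a=\exp\sum_t\big(\xi_t-\tfrac12\xi_t^2-\tfrac12\mathbb E_{t-1}\xi_t^2\big)$$
has mean at most one. By (9),
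$$\begin{aligned}\eta\|M_{N,a}\|&\le1+\log\mathcal E_a+\eta^2\sum_t\big(\|\delta_t\|^2+\tfrac12\mathbb E_{t-1}\|\delta_t\|^2\big)\\&\le1+\log\mathcal E_a+3\eta^2\big(2N+\|U\|_{\rm op}+\|V\|_{\rm op}\big).\end{aligned}$$
Since $\mathbb E\max_a\log\mathcal E_a\le\log|\mathcal N|$, (10) and (11) give $\mathbb E\max_a\|M_{N,a}\|\le C\eta N$.

**Combining the terms.** View $R(w)=\mathbb E_x[D(x)\otimes\varphi(w^\top x)]$ as an operator from $\mathcal H$ to $\mathbb R^d$. By (P1), for $a=(w,b)\in\mathcal N$,
$$N\,R(w)^*b=Z_{N,a}-M_{N,a}.$$
By (P2) and (P3), $\|R(w)-R(w')\|_{\rm op}\le L\|D\|_p\|w-w'\|_F$. Passing from the nets to all $w$ and $b$, we obtain
$$\mathbb E\sup_w\|R(w)\|_{\rm op}\le C\eta+C\sqrt{d/N}\le C\eta .$$

Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ on $Q$ and supported in $2Q$, with derivatives up to order $s$ bounded by $C_k$. For $m\in\mathcal M_s$, we have $\sum_h\|\chi m_h\|_{\mathcal H}^2\le C_kr^k$. Splitting $m=\chi m+(1-\chi)m$ and using (P3),
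$$\|\Delta(w,m)\|_F\le C_kr^{k/2}\|R(w)\|_{\rm op}+\|D\|_p/\sqrt N .$$
Since $r^{k/2}\eta\le C\epsilon_N$, taking suprema and expectations finishes the proof. ∎
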